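# HOW MANY EQUILIBRIA SURVIVE LEARNING? COUNTING E-STABLE SOLUTIONS OF MULTIVARIATE LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the minimal state variable solutions of an $n$-variable linear expectations model that are both stationary and E-stable. When agents estimate an intercept, the largest possible number is $\binom{2k}{k}$, where $k=\lfloor n/2\rfloor$. We then study large economies whose perfect foresight transition matrix has i.i.d. centered Gaussian entries. Without an intercept, if the median modulus of the roots is fixed between the persistence of the exogenous variables and one, the number is $\exp\{(\Gamma+o(1))n^{1/3}\}$ in probability. With an intercept, and exogenous persistence bounded away from one, there is a sharp threshold. Among economies whose excess of stable roots is large relative to $\sqrt n$, the probability that such a solution exists tends to one when the excess is asymptotically below $d_*n^{2/3}$, and to zero when it is above. The constants $\Gamma$ and $d_*$ are defined by a planar Poisson process.

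## 1. Introduction

Stability under learning is a standard criterion for choosing among rational expectations equilibria. Building on Marcet and Sargent (1989), Evans and Honkapohja (1996, Proposition 1) show that a stationary solution of a multivariate linear model is locally stable under least squares learning, with no projection facility, if it satisfies an eigenvalue condition called E-stability. They propose to classify solutions on this basis. This paper asks how many solutions pass the test.

An example shows what is at issue. Let $y_t\in\mathbb R^n$ satisfy

$$y_t=\alpha+\beta y^e_{t+1}+\delta y_{t-1}+v_t .\tag{1.1}$$

A solution of the form $y_t=a+by_{t-1}+\text{noise}$ requires

$$\beta b^2-b+\delta=0.\tag{1.2}$$

Call it *learnable* if it is stationary and E-stable. For $n=1$, Figure 1 of Evans and Honkapohja (1996) shows that at most one solution is learnable. Now take $n=2$, let $\Theta$ be rotation through a right angle, and set $\beta=\frac34\Theta$ and $\delta=-\frac5{12}\Theta$. Then $b=(I-2\Theta)/3$ and $b=(-I-2\Theta)/3$ both solve (1.2), and Lemma 1 below shows that both are learnable. In general (1.2) can have $\binom{2n}{n}$ isolated solutions. Does learning retain one of them, exponentially many, or none?

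Earlier work addresses neighboring questions. Chatelain and Ralf (2014) count stationary solutions without regard to learning. Evans and Honkapohja (1994) find more than one stable AR(1) solution in a different scalar model. Gauthier (2002) and Ellison and Pearlman (2011) study stronger criteria, which single out the solution with the smallest roots. The closest result is that of McCallum (2007): when current variables are observed, determinacy implies E-stability, but not conversely. We know of no previous count of the E-stable solutions in general dimension, or of any estimate of how much indeterminacy they can tolerate.

Theorem 1 gives the exact maximum in the model with an intercept. It is of order $2^n/\sqrt n$.

The main results concern typical economies, which we model by a Gaussian transition matrix. Theorem 2 treats models without an intercept, in which the median modulus of the roots lies between the persistence of the exogenous variables and one. There are exponentially many stationary solutions, and $\exp\{(\Gamma+o(1))n^{1/3}\}$ of them are learnable.

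Theorem 3 restores the intercept. For degrees of indeterminacy large relative to $\sqrt n$, and exogenous persistence bounded away from one, learnable solutions disappear at a sharp threshold $d_*n^{2/3}$. For these economies this is a quantitative converse to McCallum's theorem.

The use of random matrices follows May (1972). Ben Arous, Fyodorov and Khoruzhenko (2021) count stable equilibria of random nonlinear systems. Our counting problem is different, since all the equilibria are built from a single spectrum.

## 2. The Model and Basic Results

We use the model of Evans and Honkapohja (1996, Section 3a):

$$y_t=\alpha+\beta y^e_{t+1}+\delta y_{t-1}+\kappa w_t+v_t,\qquad w_t=\varphi w_{t-1}+e_t.\tag{2.1}$$

All matrices are real, $\beta$ is invertible, and $v_t,e_t$ are white noises. The spectral radius $\lambda$ of $\varphi$ is less than one. We put $\lambda=0$ if $w_t$ is absent.

Agents regress $y_t$ on $(1,y_{t-1},w_t)$, with coefficients $(a,b,c)$, and use current variables in forecasting. The map from perceived to actual coefficients is

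$$T(a,b,c)=(I-\beta b)^{-1}\,(\alpha+\beta a,\ \delta,\ \kappa+\beta c\varphi).$$

In the model *without an intercept*, $\alpha=0$ and the component $a$ is omitted. Let $\Phi$ be the set of eigenvalues of $\varphi$, with the number $1$ adjoined when there is an intercept.

A *solution* is a real fixed point of $T$. It is *stationary* if the eigenvalues of $b$ lie inside the unit circle, and *E-stable* if those of $DT$ have real parts less than one.

The *roots* are the $2n$ zeros of $\det(\beta z^2-zI+\delta)$, listed with multiplicity. They are the eigenvalues of

$$\mathcal C=\begin{pmatrix}0&I\\-\beta^{-1}\delta&\beta^{-1}\end{pmatrix}.$$

We sometimes use the following generic condition.

**(G)** Every $n$-dimensional real invariant subspace of $\mathcal C$ is a graph over the first $n$ coordinates.

For complex numbers, draw an *arrow* $z\to z'$ if $\operatorname{Re}(z\bar z')\ge|z'|^2$. This says that $z'$ lies in the closed disc with diameter $[0,z]$. An arrow between distinct numbers strictly lowers the modulus.

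**Lemma 1:** *An E-stable solution is determined by the list $S$ of eigenvalues of $b$. This list consists of $n$ roots and is invariant under conjugation, and no arrow leads from $S\cup\Phi$ to a root outside $S$. Under (G), every list with these properties comes from an E-stable solution.*

The eigenvalue calculation behind the lemma is standard; see McCallum (2007). Its geometric form is what makes counting possible. The lemma and the theorems are proved in Appendix 2.

**Theorem 1:** *The model with an intercept has at most $\binom{2k}{k}$ learnable solutions, where $k=\lfloor n/2\rfloor$. For every $n$ and $\varphi$, this number is attained on a nonempty open set of pairs $(\beta,\delta)$.*

Our extremal examples have nearly all their roots close to one circle. We turn to economies whose roots are spread out.

## 3. Large Random Economies

### a. A Gaussian model

Write the perfect foresight dynamics in the form of Blanchard and Kahn (1980), with $n$ predetermined variables $y$ and $n$ jump variables $q$:

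$$\begin{pmatrix}y_{t+1}\\q_{t+1}\end{pmatrix}=J\begin{pmatrix}y_t\\q_t\end{pmatrix}.$$

Eliminating $q$ gives $y_t=\beta y_{t+1}+\delta y_{t-1}$, with

$$\beta^{-1}=J_{11}+J_{12}J_{22}J_{12}^{-1},\qquad \beta^{-1}\delta=J_{12}(J_{22}J_{12}^{-1}J_{11}-J_{21}).\tag{3.1}$$

The matrices $J$ and $\mathcal C$ are conjugate by a change of variables that preserves the first $n$ coordinates. Every pair $(\beta,\delta)$ with $\beta$ invertible arises in this way, since we may take $J=\mathcal C$. We assume:

**(R)** The pair $(\beta,\delta)$ is given by (3.1) with $J=r_nG/\sqrt n$. Here $G$ is a $2n\times2n$ matrix of independent standard normal variables, and $r_n>0$ and $\varphi$ are nonrandom.

Almost surely the inverses exist and the roots are distinct and nonzero. Condition (G) also holds almost surely, because the law of $G$ is invariant under orthogonal conjugation.

The roots asymptotically fill a disc of radius $r_n\sqrt2$, with median modulus $r_n$. Let $N_n$ be the number of learnable solutions.

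### b. Two constants

Let $\Pi$ be a Poisson process of unit intensity in the plane. Write points as $p=(x_p,h_p)$ and call $h_p$ the *height*. Define a second kind of arrow by

$$p\Rightarrow q\quad\text{if}\quad h_p-h_q\ge (x_p-x_q)^2/2 .$$

A *chain* is a sequence $p_0\Rightarrow\dots\Rightarrow p_j$ of distinct points whose intermediate points belong to the configuration. Its *drop* is $h_{p_0}-h_{p_j}$. A *crossing* of a vertical strip is a chain from one side to the other with its intermediate points inside the strip. Let $\tau_\ell$ be the least drop of a crossing of $0<x<\ell$ that starts at the origin.

For $x_p<x_q$, consider the partitions $(S,S^c)$ of the points of $\Pi$ in the strip $x_p<x<x_q$. Let $Y(p,q)$ count those for which no arrow between distinct points leads from $S\cup\{p,q\}$ to $S^c\cup\{p,q\}$. Put $Y_\ell=Y((0,0),(\ell,0))$ and

$$\gamma=\sup_{\ell\in\mathbb N}\frac{E\log Y_\ell}{\ell},\qquad \sigma=\sup_{\ell\in\mathbb N}\frac{E\tau_\ell}{\ell},\qquad \Gamma=\pi^{2/3}\gamma,\qquad d_*=\pi^{4/3}\sigma .$$

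Appendix 1 shows that $0<\gamma\le11$ and $3/4\le\sigma\le3$.

### c. The number of learnable solutions

**Theorem 2:** *Assume (R) in the model without an intercept. Let $r_n=r\in(0,1)$ and $\lambda$ be independent of $n$.*

*(i) If $\lambda<r$, then $n^{-1/3}\log N_n\to\Gamma$ in probability.*

*(ii) If $\lambda>r$, then $P(N_n=0)\to1$.*

In both cases there are exponentially many stationary solutions with probability tending to one. Indeed, by Lemma A.3 the unit disc contains a real root and at least $(1+c)n/2$ conjugate pairs, for some $c>0$. Note also that the limit in (i) depends on neither $r$ nor $\varphi$.

The intuition for the exponent is as follows. Two roots at a small angular distance $\vartheta$ have no arrow between them if their moduli differ by a proportion less than about $\vartheta^2/2$. A region of these dimensions holds about $n\vartheta^3$ roots. Free choices therefore occur along the median circle at angular intervals of order $n^{-1/3}$. The same parabolic scaling is used for random convex hulls by Calka, Schreiber and Yukich (2013).

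## 4. The Effect of an Intercept

Define

$$d_n=n(r_n^{-2}-1).$$

For $r_n\ge5/6$, Lemma A.3 shows that the number of roots inside the unit circle is $n+d_n+O_P(\sqrt n)$. Thus $d_n$ measures the degree of indeterminacy.

**Theorem 3:** *Assume (R) in the model with an intercept, with $\lambda$ bounded away from one. Suppose that $d_n/\sqrt n\to\infty$ and $d_n/n^{2/3}\to d\in[0,\infty]$.*

*(i) If $d<d_*$, then for every $\varepsilon>0$, with probability tending to one,*

$$(1-d/d_*)\Gamma-\varepsilon\le n^{-1/3}\log N_n\le\Gamma+\varepsilon .$$

*(ii) If $d>d_*$, then with probability tending to one no solution is E-stable.*

The intercept places the number $1$ in $\Phi$, so every root reachable from $1$ by arrows must be an eigenvalue of $b$. Sequences of arrows can travel around the circle while losing little modulus, and $\sigma$ measures the least rate of loss. Above the threshold they reach more than $n$ roots.

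In particular, for fixed $\lambda<r<1$, adding a constant to the agents' regression takes the number of learnable solutions from $\exp\{(\Gamma+o(1))n^{1/3}\}$ to zero, with probability tending to one. This happens even when $\alpha=0$.

## 5. Conclusions

The uniqueness of the learnable solution is special to the scalar case of (2.1). In the Gaussian economies of Theorems 2 and 3, E-stability retains either no stationary solution or more than any power of $n$. With an intercept, the boundary is a degree of indeterminacy $d_*n^{2/3}$.

We have not treated other distributions, the range $d_n=O(\sqrt n)$, or the critical case $d=d_*$. For $0<d<d_*$ we obtain the order of $\log N_n$ but not its constant. We have no closed form for $\gamma$ or $\sigma$.

## Appendix 1: The Poisson Problem and the Gaussian Roots

"With high probability" (w.h.p.) means with probability tending to one. The letters $C,c$ denote positive constants that may change from line to line. We write $P_0,E_0$ for the Poisson law. A subset of a configuration is *closed*, for a given kind of arrow, if no arrow leads from it to its complement.

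### a. The Poisson problem

We use three elementary operations on chains.

- The first point may be raised and the last lowered.
- An arrow may be cut into two at any point of its segment.
- A chain may be made horizontally monotone by keeping only its first point and its successive rightmost, or leftmost, records.

If $x_q$ lies between $x_u$ and $x_{u'}$, then $(x_u-x_{u'})^2\ge(x_u-x_q)^2+(x_q-x_{u'})^2$. Hence

$$u\Rightarrow u'\quad\text{implies}\quad u\Rightarrow q\ \text{ or }\ q\Rightarrow u'.\tag{a1}$$

It follows that sets counted in adjacent strips can be united, so

$$Y(p,q)\,Y(q,s)\le Y(p,s)\qquad(x_p<x_q<x_s).\tag{a2}$$

Also, $Y(p,q)\ge1$ if and only if no crossing joins $p$ and $q$ in either direction. For sufficiency, take for $S$ the points reachable within the strip from $p$ or $q$. In particular $Y_\ell\ge1$.

For a rectangle $R$, let $Z(R)$ be the number of closed subsets of $\Pi\cap R$.

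**Lemma A.1:** *If $R$ has width $\ell$ and height at most $2\ell^2$, then $E_0Z(R)\le e^{11\ell}$. Moreover $0<\gamma\le11$ and $3/4\le\sigma\le3$. As $\ell\to\infty$, $\ell^{-1}\log Y_\ell\to\gamma$ and $\tau_\ell/\ell\to\sigma$ in probability.*

**Proof:** Place $R$ over $[0,\ell]$ and use the area-preserving coordinates $(x,g)$, where $g=h-x^2/2$. The relation $u\Rightarrow u'$ becomes

$$g_u+x_{u'}x_u\ge g_{u'}+x_{u'}x_{u'}.$$

By linearity in $u$, a point in the convex hull of a set receives an arrow from one of its members. A closed set is therefore determined by the vertices of its hull.

The image of $R$ lies in a rectangle of area $5\ell^3/2$. By Valtr (1995), $j\ge3$ uniform points in a rectangle are in convex position with probability $\binom{2j-2}{j-1}^2/j!^2$. Thus the probability is at most $16^j/j!^2$ for every $j\ge0$, and

$$E_0Z(R)\le\sum_j(40\ell^3)^j/j!^3\le \exp(3\cdot40^{1/3}\ell)\le e^{11\ell}.$$

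A set counted by $Y_\ell$ contains all points of the strip below $-\ell^2$ and none above $\ell^2$. Hence $E_0\log Y_\ell\le11\ell$. By (a2), the subadditive ergodic theorem of Kingman (1968) gives convergence to $\gamma$. With positive probability $[0,1]\times[-1,1]$ holds a single point, close to $(1/2,0)$. Then $Y_1=2$, so $\gamma>0$.

Next cross $j$ successive strips of width $\ell$, starting each at the highest endpoint attainable in the previous one. The drops are independent copies of $\tau_\ell$. By the three operations on chains, their sum is at most $\tau_{j\ell}$. In particular $jE_0\tau_\ell\le E_0\tau_{j\ell}$.

Choose in each successive unit column the highest point at least $2$ below the previous point. This gives a chain, and shows that $E_0\tau_\ell\le3\ell+1/2$. Hence $\sigma\le3$.

Since $\tau_\ell$ increases with $\ell$, the law of large numbers gives $E_0(\sigma-\tau_\ell/\ell)_+\to0$. Together with $E_0\tau_\ell/\ell\le\sigma$, this proves convergence in $L^1$.

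Finally, for $s=15/4$,

$$\iint_{t\ge u^2/2}e^{su-5t}\,du\,dt=\tfrac15\sqrt{2\pi/5}\;e^{s^2/10}<1,$$

and the integrand is bounded. Summing over the number of intermediate points gives $E_0e^{s\ell-5\tau_\ell}\le C$. Jensen's inequality yields $\sigma\ge3/4$. ∎

Let $R$ have width $\ell$. Define $\tau(R)$ as the least drop of a crossing contained in $R$, or $\infty$ if there is none.

For a closed subset that meets both the first and the last unit column of $R$, take the absolute difference between its greatest heights in these columns. Let $\Delta(R)$ be the largest such difference, or $0$ if there is none. Put

$$Q(R)=\Big(\frac{\log Z(R)}\ell-\gamma\Big)_++\Big(\frac{\Delta(R)}\ell-\sigma\Big)_++\Big(\sigma-\frac{\tau(R)}\ell\Big)_+ .$$

**Lemma A.2:** *Fix $A,B>0$ and let $R=[0,\ell]\times[0,A\ell]$. Then $E_0e^{BQ(R)}\to1$ as $\ell\to\infty$.*

**Proof:** For large $\ell$, Lemma A.1 and Jensen's inequality give $E_0e^{2BQ}\le e^{2B(11+A+\sigma)}$. It therefore suffices to show that $Q\to0$ in probability.

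Fix $\varepsilon>0$. Apply Lemma A.1 to crossings from a grid of mesh $\varepsilon\ell/2$ on the two sides of $R$. By raising and lowering endpoints we obtain, w.h.p.:

(∗) Two points on opposite vertical sides of $R$ are joined by a crossing if their heights differ by more than $(\sigma+\varepsilon)\ell$. They are not joined if their heights differ by less than $(\sigma-\varepsilon)\ell$.

This handles the third term of $Q$.

Now let $S$ be any closed subset of $\Pi\cap R$. Since $(x_u-x_{u'})^2\le x_u^2+x_{u'}^2$,

$$\max_{u\in S}(h_u-x_u^2/2)<\min_{u'\in(\Pi\cap R)\setminus S}(h_{u'}+x_{u'}^2/2).$$

The left side is below $A\ell$ and the right side is positive. Choose $p$ on the left side of $R$ with height strictly between them, and choose $q$ on the right side in the same way. If $\ell>2A$, there is no arrow between $p$ and $q$. So $S$, together with the points of the strip below $R$, is counted by $Y(p,q)$.

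By (∗), $|h_p-h_q|\le(\sigma+\varepsilon)\ell$. In the first column, $S$ has no point above $h_p+1/2$ and contains all points of $\Pi\cap R$ below $h_p-1/2$. The same holds for $q$ in the last column. The longest empty height interval in these columns is $o_P(\ell)$. This handles the second term.

For the first term put $X=\lceil\varepsilon\ell\rceil$, and apply (∗) to the rectangles of width $X$ on either side of $R$. On their outer sides take grids of mesh $\sigma X/4$. The number of grid points is bounded as $\ell\to\infty$. W.h.p., every $p$ and $q$ as above have grid points $p',q'$ with $Y(p',p)\ge1$ and $Y(q,q')\ge1$. By (a1), $S$ extends to a set counted by $Y(p',q')$. Hence

$$Z(R)\le\sum_{p',q'}Y(p',q').$$

Let $\ell'=\ell+2X$, and let $p''$ be the reflection of $p'$ in the vertical line through $q'$. The variables $Y(p',q')$ and $Y(q',p'')$ are independent and identically distributed. By (a2) and Lemma A.1,

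$$P_0\big(Y(p',q')>e^{(\gamma+\varepsilon)\ell'}\big)^2\le P_0\big(Y_{2\ell'}>e^{2(\gamma+\varepsilon)\ell'}\big)\to0 .$$

As $\varepsilon$ is arbitrary, the first term also tends to zero. ∎

### b. The Gaussian roots

We use three known results.

First, the expected number of real eigenvalues of $G$ is $O(\sqrt n)$ (Edelman, Kostlan and Shub 1994).

Second, uniformly on $[-1.2\sqrt n,-0.8\sqrt n]$, the real eigenvalues have intensity $(2\pi)^{-1/2}+o(1)$. Their pair correlation function at $s,s'$ differs from the product of the intensities by $O(e^{-|s-s'|}+e^{-n^c})$. This is a consequence of the one-matrix case of FitzGerald and Simm (2021, Theorems 1.3 and 1.4).

Third, the eigenvalues in the open upper half-plane have correlation functions $\varrho_j=\operatorname{Pf}[K(z_a,z_b)]_{a,b\le j}$, where (Borodin and Sinclair 2009, Sections 7 and 8)

$$K(z,z')=\begin{pmatrix}\psi(z,z')&i\psi(z,\bar z')\\ i\psi(\bar z,z')&-\psi(\bar z,\bar z')\end{pmatrix},\qquad \psi(z,z')=\frac{z'-z}{\sqrt{2\pi}}\,\nu(z)\nu(z')\sum_{j=0}^{2n-2}\frac{(zz')^j}{j!},$$

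and $\nu(z)=e^{-z^2/2}\operatorname{erfc}(\sqrt2\,|\operatorname{Im}z|)^{1/2}$.

Suppose $|z|,|z'|\le1.2\sqrt n$. By the Poisson tail bound, the sum equals $e^{zz'}+O(e^{|zz'|-cn})$. With $y=\operatorname{Im}z$, the quantity $e^{|z|^2}|\nu(z)|^2=e^{2y^2}\operatorname{erfc}(\sqrt2y)$ is at most $C/(1+y)$. For large $y$ it equals $(1+O(y^{-2}))/(\sqrt{2\pi}\,y)$. Using $|z-z'|\le|z-\bar z'|\le|z-z'|+2\min(y,y')$, we obtain

$$\|K(z,z')\|\le Ce^{-|z-z'|},\qquad \varrho_1(z)=\frac1\pi+O\big((1+y)^{-2}\big).\tag{a3}$$

Put $L=(n/\pi)^{1/3}$. Give each eigenvalue of $G$ in the closed upper half-plane, and the corresponding root, the coordinates $(x,h)$ defined by

$$z=\sqrt n\,\exp(h/L^2+ix/L),\qquad 0\le x\le\pi L .$$

Give real roots *weight* $1$ and the others weight $2$.

**Lemma A.3:** *(i) In a nonrandom Borel subset of the closed upper half of $\{|z|\le1.2\sqrt n\}$, the eigenvalues have total weight $2/\pi$ times its area, plus $O_P(\sqrt n)$. In particular, for nonrandom measurable $F$ with $|F|\le6L^{5/4}$,*

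$$\operatorname{weight}\{h\le F(x)\}=n+2\int_0^{\pi L}F(x)\,dx+O_P(L^{3/2}).\tag{a4}$$

*(ii) Let $I_n\subset[-L^{5/4},L^{5/4}]$ be nonrandom intervals with $|I_n|/\sqrt L\to\infty$. W.h.p. some negative real root has its height in $I_n$.*

**Proof:** By (a3), the number of nonreal eigenvalues in the set has mean $\text{area}/\pi+O(\sqrt n)$. Its variance is $O(n)$, because $\varrho_2(z,z')-\varrho_1(z)\varrho_1(z')=-\det K(z,z')$. The real eigenvalues contribute $O_P(\sqrt n)$. For (a4), the main term is $L^2\int e^{2F/L^2}dx$, and we expand the exponential.

In (ii), the corresponding real interval has length asymptotic to $\sqrt\pi\,|I_n|/\sqrt L$, which tends to infinity. The mean count is of this order, and the variance is at most of this order. Chebyshev's inequality applies. ∎

Let $m=\lfloor\pi L\rfloor-2$ and $W=[1,m+1]\times[-L^{3/2},L^{3/2}]$. Call a finite union of rectangles $D\subset W$ *thin* if each of its vertical sections has length at most $L^{1/3}$. The next lemma transfers exponential estimates from the Poisson process to the roots.

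**Lemma A.4:** *There is a sequence $\eta_n\to0$ such that, for large $n$, every nonrandom thin $D$, and every event $\mathcal E$ determined by the points in $D$,*

$$P(\mathcal E)\le e^{\eta_n|D|}\,P_0(\mathcal E)^{1/2}.$$

**Proof:** Let $\mathbb J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. In the new coordinates the Pfaffian kernel is $\mathbb J\mathcal K$, where $\mathcal K(p,q)=|z||z'|L^{-3}\mathbb J^{-1}K(z,z')$.

On $W$ we have $\operatorname{Im}z\ge c\sqrt L$ and $|z-z'|\ge c\sqrt L\,|x_p-x_q|$. So (a3) gives, uniformly,

$$\mathcal K(p,p)=I+o(1),\qquad \|\mathcal K(p,q)\|\le C\omega(p,q)^2,\qquad \omega(p,q)=e^{-c\sqrt L|x_p-x_q|}.$$

By thinness, $\int_D\omega(p,q)\,dq\le\epsilon_n:=CL^{-1/6}$. The triangle inequality then bounds the iterated kernels on $D$:

$$\|\mathcal K^s(p,q)\|\le C^s\epsilon_n^{s-1}\omega(p,q).$$

Hence $\mathcal R=\sum_{s\ge1}\mathcal K^s$ satisfies $\mathcal R(p,p)=I+o(1)$ and $\|\mathcal R(p,q)\|\le C\omega(p,q)$. Also

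$$\log|\det(I-\mathcal K)|=-\operatorname{Re}\sum_{s\ge1}\frac{\operatorname{tr}\mathcal K^s}s=-(2+o(1))|D|.$$

Let $\mathcal J_j$ be the Janossy density, that is, the density for having exactly the points $p_1,\dots,p_j$ in $D$. The standard formula for Pfaffian processes (see Borodin and Rains 2005) gives

$$\mathcal J_j^2=\det(I-\mathcal K)\,\det[\mathcal R(p_a,p_b)]_{a,b\le j}.$$

To recall its derivation, on a finite space inclusion–exclusion gives a configuration $S$ the mass $\pm\operatorname{Pf}(\mathbb J\mathcal K-\mathbb J1_{S^c})$. Its square is $\det(\mathcal K-1_{S^c})=\det(I-\mathcal K)\det(1_S\mathcal R-1_{S^c})$, which is the stated expression. This algebraic identity passes to our continuous, finite rank kernel by Riemann sums.

By Hadamard's inequality,

$$|\det[\mathcal R(p_a,p_b)]|\le\prod_a\Big(1+o(1)+C\sum_{b\ne a}\omega(p_a,p_b)\Big).$$

Expand the product as a sum over maps of $\{1,\dots,j\}$ into itself, and integrate over $D^j$. Each term factors over the connected components of the graph of the map. A singleton contributes $(1+o(1))|D|$. A component of size $s\ge2$ has at most $s^s$ possible maps. Integrating along a spanning tree, each contributes at most $C^s\epsilon_n^{s-1}|D|$. The exponential formula gives

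$$\sum_j\frac1{j!}\int_{D^j}|\det[\mathcal R(p_a,p_b)]|\le\exp\Big\{|D|\Big(1+o(1)+\sum_{s\ge2}\frac{(Cs)^s\epsilon_n^{s-1}}{s!}\Big)\Big\}=e^{(1+o(1))|D|}.$$

The likelihood ratio of $P$ to $P_0$ on $D$ is $e^{|D|}\mathcal J_j$. Its second moment under $P_0$ is

$$e^{|D|}\sum_j\frac1{j!}\int\mathcal J_j^2\le e^{o(1)|D|}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix 2: Proofs of Results

**Proof of Lemma 1:** At a solution put $\Omega=(I-\beta b)^{-1}\beta$. Equation (1.2) gives

$$\beta z^2-zI+\delta=\beta\,\big(zI-(\beta^{-1}-b)\big)(zI-b).$$

So the roots outside $S$ are the eigenvalues of $\beta^{-1}-b=\Omega^{-1}$.

The derivative $DT$ is block triangular, with diagonal blocks $X\mapsto\Omega X$ (when there is an intercept), $X\mapsto\Omega Xb$ and $X\mapsto\Omega X\varphi$. Its eigenvalues are the ratios $z/z'$, with $z\in S\cup\Phi$ and $z'$ a root outside $S$. The condition $\operatorname{Re}(z/z')<1$ says that there is no arrow $z\to z'$.

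Since $z\to z$, an E-stable solution does not split a multiple root. The graph of $b$ is therefore the sum of the generalized eigenspaces of $\mathcal C$ belonging to $S$. This determines $b$. The linear equations for $a$ and $c$ have unique solutions, because $1$ is not an eigenvalue of $DT$.

Conversely, under (G) a list with the stated properties gives a real $b$ satisfying (1.2). A zero root receives an arrow from every number and so lies in $S$. Hence $I-\beta b$ is invertible, and the preceding calculation applies. ∎

**Proof of Theorem 1:** Let $S$ come from a learnable solution. A nonnegative root belongs to $S$ exactly when it is less than one, by stationarity and the arrows from $1$. The negative roots in $S$ are those of least modulus. As $S$ has $n$ members, it is determined by its nonreal part.

Suppose there are $s$ conjugate pairs of roots and $S$ contains $j$ of them. Then $0\le n-2j\le2n-2s$, so $0\le k-j\le2k-s$. The number of choices is at most

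$$\sum_j\binom sj\binom{2k-s}{k-j}=\binom{2k}k .$$

For sharpness fix $r\in(\lambda,1)$. Take $2k$ distinct nonreal conjugate pairs with modulus $r$ and negative real part. If $n$ is odd, add the pair $r/2,\,2$. A diagonal model with one pair in each equation has these roots. Let $\mathcal C_0$ be its companion matrix.

Apply (3.1) to $J=X\mathcal C_0X^{-1}$. The existence of the inverses, and the graph property of each of the finitely many $n$-dimensional invariant subspaces, are nonempty Zariski open conditions on $X$. So some model with these roots satisfies (G).

Choose any $k$ conjugate pairs, together with $r/2$ if $n$ is odd. Every excluded root has modulus at least $r$, so only $1$ could send an arrow to it. But it either has negative real part or equals $2$, so there is no such arrow. By Lemma 1, all $\binom{2k}k$ choices are learnable. They persist under perturbation by the implicit function theorem. ∎

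From now on we assume (R). For $z,z'$ in the closed upper half-plane, $z\to\bar z'$ implies $z\to z'$. We may therefore work in that half-plane, where

$$p\to q\iff h_p-h_q\ge-L^2\log\cos\big((x_p-x_q)/L\big).$$

The right side is taken to be infinite when the cosine is not positive. It is at least $(x_p-x_q)^2/2$, and converges to this value locally uniformly. Thus every $\Rightarrow$-closed set is $\to$-closed, and for large $n$,

$$p\to q\quad\text{whenever}\quad|x_p-x_q|\le3\ \text{ and }\ h_p-h_q\ge5.\tag{a5}$$

Call a set of roots *balanced* if it is $\to$-closed and has weight $n$. By Lemma 1, E-stable solutions correspond to balanced sets that contain every root receiving an arrow from $\Phi$.

The *inner columns* are $i\le x<i+1$, for $1\le i\le m$. The two *end columns* are $x<1$ and $x\ge m+1$. Given an integer $\ell$, group the inner columns into $k=\lfloor m/\ell\rfloor$ consecutive *blocks* of width $\ell$, with fewer than $\ell$ columns left over.

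Call an integer sequence $s_1,\dots,s_k$ *admissible* if $|s_1|\le7L^{5/4}/\ell$ and $\sum|s_{j+1}-s_j|\le100k$. Given $A>0$, let $R_j$ be the part of block $j$ where $|h-s_j\ell|\le(A+2)\ell$. Define $Z_n,\Delta_n,Q_n$ like $Z,\Delta,Q$, but using $\to$-closed sets. Chains always refer to $\Rightarrow$.

**Lemma A.5:** *(i) Fix $A,\varepsilon>0$. For every sufficiently large fixed $\ell$, w.h.p. all admissible sequences satisfy $\sum_jQ_n(R_j)\le\varepsilon k$.*

*(ii) Fix $\varepsilon>0$. W.h.p. every chain through the roots, from any $p$ to any $q$ in $[0,\pi L]\times[-L^{5/4},L^{5/4}]$, satisfies*

$$h_p-h_q\ge\sigma\,(|x_p-x_q|-\varepsilon L)_+ .$$

**Proof:** (i) For large $n$ there are at most $e^{C_1k}$ admissible sequences, where $C_1$ is an absolute constant. Set $B=(2C_1+2)/\varepsilon$. By Lemma A.2, $E_0e^{BQ(R_j)}<e$ for large $\ell$.

On a fixed rectangle, the two kinds of arrow between Poisson points almost surely agree for large $n$. Since $Z_n\le2^{|\Pi\cap R_j|}$, dominated convergence gives $E_0e^{BQ_n(R_j)}<e$ for large $n$.

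By independence, a given sequence violates the bound with $P_0$-probability at most $e^{-(2C_1+1)k}$. The union of its rectangles is thin and has area $O(k)$. Apply Lemma A.4 and sum over sequences.

(ii) We may assume that the drop is at most $3\pi L$. Make the chain monotone and cut it at the block boundaries. The blocks it crosses completely have total width at least $|x_p-x_q|-3\ell-3$.

For these blocks let $s_j$ be the integer part of the entry height divided by $\ell$, and extend the sequence constantly at both ends. It is admissible. Take $A=3$. In block $j$ the chain either drops by more than $3\ell\ge\sigma\ell$ or stays in $R_j$. In both cases it drops by at least $\sigma\ell-\ell Q_n(R_j)$. Sum, and use (i) with a smaller $\varepsilon$. ∎

For a balanced set $S$, let $f_i$ be the integer part of its greatest height in inner column $i$.

**Lemma A.6:** *W.h.p. the following hold.*

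*(i) Every inner column has a root in every height interval of length $L^{1/4}$ within $W$.*

*(ii) Every balanced set contains all roots below $-5L^{5/4}$ and none above $5L^{5/4}$. In particular $|f_i|\le6L^{5/4}$.*

*(iii) Every balanced set satisfies $\sum_i|f_{i+1}-f_i|\le96m$.*

**Proof:** By Lemma A.4, a thin set $D$ is empty with probability at most $e^{-|D|/4}$ for large $n$. A union bound over a grid of intervals of length $L^{1/4}/2$ proves (i).

Suppose a closed set has a member of height at least $t$, where $|t|\le5L^{5/4}$. By (i) and (a5), we can move from column to column within the set, losing at most $L^{1/4}+5$ from the level $t$ at each move. So the set contains all roots below $t-4L^{5/4}$.

By (a4), w.h.p. every set of weight $n$ has a member above $-L$ and omits a root below $L$. Taking $t=-L$ and $t=5L^{5/4}$ gives (ii).

Let $E$ be a set of adjacent pairs $(i,i+1)$, and put $V_E=\sum_E|f_{i+1}-f_i|$. For each pair, (a5) shows that the column with the smaller $f$ has no root between heights $\min(f_i,f_{i+1})+1$ and $\max(f_i,f_{i+1})-5$. Each column occurs at most twice, so these empty rectangles have a union of area at least $V_E/2-3|E|$. On the event (i) the union is thin.

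Consequently, for prescribed $E$ and prescribed values of $f$ on its columns,

$$P\big(\text{(i) and (ii) hold, and some balanced set has these values}\big)\le e^{-V_E/8+|E|}.\tag{a6}$$

Take for $E$ all adjacent pairs, and sum over sequences with $V_E>96m$. The sum is at most

$$13L^{5/4}\,e^{m-6m}\Big(\sum_{j\in\mathbb Z}e^{-|j|/16}\Big)^m\le13L^{5/4}e^{-m}.$$

This proves (iii). ∎

**Proposition A.1:** *Fix $\varepsilon>0$. W.h.p. there are at most $e^{(\pi\gamma+\varepsilon)L}$ balanced sets, and each satisfies $|f_i-f_{i'}|\le\sigma|i-i'|+\varepsilon L$ for all $i,i'$.*

**Proof:** It suffices to prove both bounds with a constant multiple of $\varepsilon$. We work on the event of Lemma A.6.

Given a balanced $S$, call a block *rough* if the total variation of $f$ within it exceeds $A\ell$, and *smooth* otherwise. *Mark* the columns of the rough blocks, the first and last column of every block, and the leftover inner columns. For large $n$ at most $\mu m$ columns are marked, where $\mu=96/A+3/\ell$.

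The *outline* of $S$ consists of the set of rough blocks and the values of $f$ on the marked columns. Successive differences of these values have absolute sum at most $96m$. For $\mu\le1$, the number of possible outlines is therefore at most

$$2^k\cdot13L^{5/4}\cdot e^{96\mu m}\Big(\sum_{j\in\mathbb Z}e^{-\mu|j|}\Big)^{\mu m}\le2^k\cdot13L^{5/4}\,(3e^{96}/\mu)^{\mu m}.$$

Choose $A$, and then $\ell\ge3$, so large that this is at most $e^{\varepsilon L}$ for large $n$, that $6\mu m\le\varepsilon L$, and that Lemma A.5(i) applies.

Two further bounds hold w.h.p. for all balanced sets.

(a) Let $E$ consist of the adjacent pairs with both columns marked. Then $V_E\le20\varepsilon L$. This follows by summing (a6) over outlines.

(b) The union over marked $i$ of $[i,i+1)\times[f_i-5,f_i+1]$ holds at most $6\varepsilon L$ roots. For a given outline this set is thin and has area at most $\varepsilon L$. The Poisson probability of failure is at most $e^{(e-1)\varepsilon L-6\varepsilon L}\le e^{-4\varepsilon L}$. Apply Lemma A.4 and sum over outlines.

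By (a5) and (b), each outline allows at most $2^{6\varepsilon L}$ choices for $S$ in the marked columns.

Put $s_j=\lfloor f_i/\ell\rfloor$, where $i$ is the first column of block $j$. This sequence is admissible and is determined by the outline. In a smooth block, $S$ contains all roots below $R_j$ and none above it, and $S\cap R_j$ is closed. By Lemma A.5(i), the smooth blocks allow at most

$$\prod_jZ_n(R_j)\le e^{(\gamma+\varepsilon)\pi L}$$

choices.

It remains to count in the end columns. The real roots of either sign that belong to $S$ form an initial segment, which leaves at most $2n+1$ choices for each sign.

Consider pairs of nonreal roots in an end column with $|h|\le6L^{5/4}$ and heights differing by at most $5$. By (a3) their expected number is $O(L^{5/4})$, so w.h.p. there are fewer than $L^{3/2}$. Every height interval of length $5$ in this range then holds at most $2L^{3/4}$ nonreal roots. By (a5), the nonreal part of $S$ in the column is determined by its highest member and its members within $5$ of that height. With Lemma A.6(ii), this leaves $e^{o(L)}$ choices. Multiplying the counts proves the first assertion.

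Across a smooth block, $f$ changes by at most $\Delta_n(R_j)+1\le\sigma\ell+\ell Q_n(R_j)+1$. Every adjacent pair not inside a smooth block belongs to $E$. At most two smooth blocks lie only partly between $i$ and $i'$, and each contributes at most $A\ell$. Hence

$$|f_i-f_{i'}|\le\sigma|i-i'|+\varepsilon k\ell+k+20\varepsilon L+(2A+3)\ell .$$

Since $k\ell\le\pi L$ and $k\le\varepsilon L$, the second assertion follows. ∎

**Proposition A.2:** *Let $H=H_n$ be nonrandom, with $H/\sqrt L\to\infty$ and $H/L\to\theta<\pi\sigma/2$. Put $p_*=(0,H)$. For every $\varepsilon>0$, w.h.p. there are at least*

$$\exp\{(\gamma(\pi-2\theta/\sigma)-\varepsilon)L\}$$

*balanced sets that lie below height $H$, contain all roots below $-H$, and contain every root $q$ with $p_*\to q$.*

**Proof:** Again a constant multiple of a small $\varepsilon$ suffices. Choose $\ell$ with $E_0\log Y_\ell>(\gamma-\varepsilon)\ell$, and put $\zeta=\varepsilon L$. Choose $g\in[H/\sigma+3\zeta,\ H/\sigma+3\zeta+\ell]$ so that the middle strip $M=\{g<x<\pi L-g\}$ has width a multiple of $\ell$.

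*Step 1: choices in the middle.* Divide $M$ into strips of width $\ell$. In each, choose a set of roots counted by $Y(p,q)$, with $p$ and $q$ at height zero. Let $S_M$ be the union. It contains all roots of $M$ below $-\ell^2$ and none above $\ell^2$. By (a1), adding the roots of negative height outside $M$ to $S_M$ gives a $\Rightarrow$-closed set.

The number of choices depends only on the thin set $M\cap\{|h|\le\ell^2\}$. Under $P_0$ its logarithm is a sum of independent copies of $\log Y_\ell\ge0$. This sum falls below $(\gamma-2\varepsilon)(\pi L-2g)$ with probability at most $e^{-cL}$. By Lemma A.4, w.h.p. there are at least $e^{(\gamma-2\varepsilon)(\pi L-2g)}$ choices. We extend each to a balanced set without changing it in $M$.

*Step 2: parity.* Put $H'=(H\sqrt L)^{1/2}$, so that $H'/\sqrt L\to\infty$ and $H'/H\to0$. By Lemma A.3(ii), w.h.p. there is a negative real root $\xi$ with height in $[-H,-H+H']$. Define two disjoint sets.

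- $U$ consists of $p_*$, the set $S_M$, the roots below $-H$, and the negative real roots of smaller height than $\xi$.
- $V$ consists of the roots in $M\setminus S_M$, the roots of height at least $H$, and the negative real roots of greater height than $\xi$.

Assign $\xi$ to $U$ or $V$ so that the number of negative real roots in $U$, plus the number of positive real roots below height $H$, has the parity of $n$.

*Step 3: no chain leads from $U$ to $V$.* Such a chain would stay in $|h|\le H$. It would start at $p_*$, in $S_M$, or at a negative real root. It would end in $M\setminus S_M$ or at a negative real root.

It cannot start at a negative real root of $U$, since all of $V$ is higher. It cannot go from $S_M$ to $M\setminus S_M$, by Step 1. In the remaining cases it either drops at most $H+\ell^2$ over a horizontal distance of at least $g$, or drops at most $2H$ over a distance of at least $2g$. Both contradict Lemma A.5(ii), because $\sigma(g-\zeta)\ge H+2\sigma\zeta$.

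Let $S^-$ consist of the roots that are in $U$ or reachable by a chain from $U$. Let $S^+$ consist of the roots outside $V$ from which no chain leads to $V$. Both sets are $\Rightarrow$-closed, and $S^-\subset S^+$. Both meet $M$ in $S_M$. They have the same real roots, and their weights have the parity of $n$.

*Step 4: weights.* Let $\chi(s)=(H-\sigma(s-\zeta)_+)_+$ and

$$F(x)=\begin{cases}\chi(x),&0\le x\le g,\\ 0,&g<x<\pi L-g,\\ \chi(x-\pi L+g)-H,&\pi L-g\le x\le\pi L.\end{cases}$$

Then

$$\int F=2H\zeta+H^2/\sigma-gH\le-H\zeta .$$

By Lemma A.5(ii), roots reached from $p_*$ have height at most $F(x)$, and roots in or reached from $S_M$ have height at most $F(x)+\ell^2$. (For roots below $-H$ this holds because $F\ge-H$.) All other roots of $S^-$ have height at most $-H+H'$. Thus $S^-\subset\{h\le F(x)+H'\}$. By (a4), w.h.p.

$$\operatorname{weight}(S^-)\le n-2\varepsilon HL+2\pi LH'+O_P(L^{3/2})<n .$$

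The half-turn $(x,h)\mapsto(\pi L-x,-h)$ reverses arrows. It maps $V$ into the union of $\{h\le-H\}$, $\{x=0,\,h\le H\}$ and $M\cap\{h\le\ell^2\}$. The same estimates therefore show that $S^+$ contains all roots below $-F(\pi L-x)-H'$. So w.h.p. its weight exceeds $n$. The two comparison regions are nonrandom, so these bounds hold for all choices of $S_M$ at once.

Add the roots of $S^+\setminus S^-$ to $S^-$ in increasing order of height. Every intermediate set is closed, and each addition raises the weight by $2$. One of these sets has weight exactly $n$, and it has all the required properties. ∎

**Proof of Theorem 2:** Note that $\pi\gamma L=\Gamma n^{1/3}$. The upper bound in (i) follows from Lemma 1 and Proposition A.1.

For the lower bound apply Proposition A.2 with $H=L^{3/4}$. For large $n$,

$$\lambda<re^{-H/L^2}<re^{H/L^2}<1.$$

The sets obtained therefore lie inside the unit circle and contain every root that receives an arrow from $\Phi$. By Lemma 1 they give distinct learnable solutions.

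In (ii), some member of $\Phi$ has height $L^2\log(\lambda/r)$. By (a5) and Lemma A.6(i), it sends an arrow to a root above $5L^{5/4}$. By Lemma A.6(ii), no balanced set contains that root. ∎

**Proof of Theorem 3:** On the scale of the roots, the number $1$ has coordinates $p_*=(0,H)$, where

$$H=L^2\log(1/r_n)=\tfrac12L^2\log(1+d_n/n).$$

Thus $H/\sqrt L\to\infty$ and $H/L\to\theta=d/(2\pi^{1/3})$. Also $2\theta/(\pi\sigma)=d/d_*$.

Suppose $d<d_*$. The sets of Proposition A.2 lie inside the unit circle and contain every root that receives an arrow from $1$. They also contain every root of modulus at most $\lambda$, since height $-H$ corresponds to modulus $r_n^2\to1$. They therefore give learnable solutions, which proves the lower bound in (i). The upper bound is Proposition A.1.

Suppose $d>d_*$. Choose a finite $\theta'$ with $\pi\sigma/2<\theta'<\theta$, and $\varepsilon>0$ with $2\varepsilon<\theta'-\pi\sigma/2$. Let $S$ be the balanced set of an E-stable solution. The arrows from $p_*$, with (a5) and Lemma A.6(i), give $f_1\ge\theta'L-2L^{1/4}$.

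By Proposition A.1 and (a5), $S$ then contains all roots in the inner columns below $\theta'L-\sigma x-2\varepsilon L$. It also contains all roots in the end columns below $-5L^{5/4}$. By (a4), this nonrandom region has weight

$$n+2\pi L^2(\theta'-\pi\sigma/2-2\varepsilon)+O_P(L^{3/2}),$$

which exceeds $n$ w.h.p. Hence w.h.p. no such $S$ exists. ∎
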